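# Aggregating K-FAC Securely: Nearly Tight Communication Bounds for One-Shot Fisher Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

FedFisher merges locally trained networks in one round by minimizing a Fisher-weighted quadratic objective. Its Kronecker-factored (K-FAC) variant shows every client's factors to the server, because Kronecker products are not closed under addition. We determine how far this drawback can be removed. Consider a $q\times k$ layer with $q\ge k$, and $M$ clients whose K-FAC matrices are at most $\chi$ times their average. We show that minimizing the damped objective within a factor $1+\epsilon$, from one secure sum of arbitrarily encoded messages, takes
$$\tilde\Theta\big(q^2\min\{M,\ \chi/\epsilon,\ k/\epsilon,\ k^2\}\big)$$
bits per client in the worst case. This holds for fixed-point inputs when $q$, $\chi$ and $1/\epsilon$ exceed absolute constants. The protocol for the term $k/\epsilon$ takes exponential time, and the others are efficient. Next, without a heterogeneity bound, we show that $o(q^2\min\{M,k\})$ bits improve the worst-case approximation ratio of plain averaging by at most a constant factor. Finally, we give two reconstruction results. One of them recovers the individual local models from the K-FAC aggregates of sufficiently wide two-layer ReLU networks, provided the inputs are non-parallel and the clients' input factors are distinct.

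## 1 Introduction

In federated learning (FL), $M$ clients train a common model without pooling their data. In one-shot FL, each client contacts the server only once. Secure aggregation (Bonawitz et al., 2017) masks these messages so that the server learns only their sum. This suits model averaging, but it restricts what else the server can compute.

FedFisher (Jhunjhunwala et al., 2024) improves on averaging by weighting each local model with its Fisher information. Under the K-FAC approximation (Martens and Grosse, 2015), the problem splits over layers. For a layer with weights $W\in\mathbb R^{q\times k}$, client $i$ holds a local model $W_i$ and a matrix $F_i=A_i\otimes B_i$, which acts as $W\mapsto A_iWB_i$. The server minimizes
$$G(W)=\sum_{i=1}^M\langle W-W_i,\,F_i(W-W_i)\rangle+\mu\|W-\bar W\|^2,\qquad \bar W=\frac1M\sum_{i=1}^M W_i. \tag{1}$$
For $\mu=0$, this is Equation (6) of that paper. As the damping $\mu$ decreases to zero, the minimizer tends to the FedFisher global model.

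Jhunjhunwala et al. show that their diagonal variant can run under secure aggregation. The K-FAC variant is more accurate in most of their experiments, but they point out that its factorization is lost under summation. They therefore let the server see each $F_i$, and argue that this can be safer than showing it each $W_i$.

Their observation rules out only one way of encoding the factors. Other work on sums of K-FAC matrices falls into two groups. The first keeps one pair of factors per task, so its storage grows with the number of tasks (Ritter et al., 2018; Tam et al., 2024). The second replaces the sum by a single Kronecker product (Kao et al., 2021; Porrello et al., 2026). The surrogate $(\sum_iA_i)\otimes(\sum_iB_i)$, suitably scaled, can be aggregated securely and performs well in the experiments of Porrello et al. We know of no result that says whether a short encoding of this kind can carry a guarantee. Appendix A discusses further related work.

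This leads to two questions. *How many bits does K-FAC merging need when the server sees only a sum? And does that sum hide the individual clients?*

**Our Contributions.** Write
$$\Phi=\min\{M,\ \chi/\epsilon,\ k/\epsilon,\ k^2\},$$
where $\chi$ measures the heterogeneity of the $F_i$.

- We prove a worst-case lower bound of $\Omega(q^2\Phi)$ bits for every encoding, once $q$, $\chi$ and $1/\epsilon$ exceed absolute constants. Without secure aggregation, $\tilde O(q^2)$ bits suffice (Section 3).
- Without a heterogeneity bound, we show that plain averaging is worst-case optimal, up to a constant factor, among encodings with $o(q^2\min\{M,k\})$ bits (Section 3).
- For positive damping, we match the first bound up to logarithmic factors. One of the four regimes uses exponential time (Section 4).
- We give a family of inputs on which every sufficiently accurate one-shot protocol exposes the individual factors to a server that colludes with one client. For wide two-layer networks on non-degenerate data, the aggregates expose the local models without any collusion (Section 5).

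## 2 Problem Formulation

We assume $M\ge2$ and $q\ge k\ge2$. The ordering of $q$ and $k$ loses nothing, since transposing $W$ exchanges the two factors. Put $d=qk$, $F=\sum_iF_i$ and $G^*=\min_W G(W)$. Unmarked norms are Euclidean or Frobenius.

**Client Inputs.** The K-FAC factors are Gram matrices of layer inputs and back-propagated gradients. We therefore write $A_i=X_iX_i^\top$ and $B_i=Y_iY_i^\top$, so that the $i$-th term of (1) is $\|X_i^\top(W-W_i)Y_i\|^2$. To count bits, we use fixed-point inputs. The entries of $X_i,Y_i,W_i$ are integers of absolute value at most $U$, and $X_i,Y_i$ have at most $U$ columns.

**Definition 1 (Protocols).** In a *one-shot protocol*, all parties first receive random strings, which may be correlated but are independent of the inputs. Each client sends one message, computed from its input and its string. The server then outputs a model $\hat W$.

The protocol is *additive with cost $\ell$* if the messages lie in a fixed abelian group of order at most $2^\ell$ and the server uses only their sum. It has *ratio $\alpha$* on a set of inputs if, on each of them, $G(\hat W)\le\alpha G^*$ with probability at least $2/3$.

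**Definition 2 (Heterogeneity).** An input is *$\chi$-heterogeneous* if $F_i\preceq\chi F/M$ for every $i$. Every input is $M$-heterogeneous.

**Note on the Definitions.** Additive protocols are those that make one call to secure aggregation, and $\ell$ is then the length of each masked message. The encoders may be nonlinear, randomized, client-specific and computationally unbounded.

We measure accuracy by the objective that FedFisher minimizes. In one case this is the training loss itself. Suppose client $i$ applies a shared linear layer, followed by its own fixed head $Y_i^\top$, to the columns of $X_i$, and suppose $W_i$ fits its labels. Then K-FAC is exact, and $G$ with $\mu=0$ is the total squared loss.

## 3 Lower Bounds for Secure Aggregation

All proofs are in Appendix B.

**Theorem 1.** *Let $q\ge400$, $\chi\ge16$, $0<\epsilon\le\epsilon_0:=1/12800$, $U\ge40q^2$ and $0\le\mu\le1$. Every additive protocol with ratio $1+\epsilon$ on the $\chi$-heterogeneous inputs has cost $\Omega(q^2\Phi)$.*

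One might hope that short messages still give a coarse approximation. The next result shows that, in the worst case, they do essentially no better than ignoring the Fisher matrices.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $q\ge400$ and $U\ge Cq$.*

1. *Let $\kappa\ge C$ and $\mu=Cq/\kappa$, and consider the inputs with $\|F\|_{\rm op}\le\kappa\mu$. On these inputs, returning $\bar W$ has ratio $\kappa+2$, while every additive protocol with ratio $c\kappa$ has cost $\Omega(q^2\min\{M,k\})$.*
2. *If $\mu=0$, every additive protocol with a finite ratio on all inputs has cost $\Omega(q^2\min\{M,k\})$.*

**Novelty of Analysis.** A block-diagonal $F$ can hide one private matrix per block, but it has room for only $k$ blocks. To go further, we let up to order $k^2$ clients overlap, with factors $B_i$ whose off-diagonal blocks are mutually orthogonal. A few *probe* clients pin half of the weights. Near-optimality then forces the other half to report a superposition of the private matrices, and orthogonality separates them. Each coordinate can be shared by order $1/\epsilon$ clients before the permitted error hides the signal. The rank of the $B_i$ controls $\chi$.

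**Takeaways.** When $M\le\min\{\chi/\epsilon,k/\epsilon,k^2\}$, nothing is substantially shorter than giving every client its own slot in the sum. Theorem 2 applies to the diagonal variant and to the product-of-sums surrogate as soon as $\min\{M,k\}$ exceeds a constant multiple of $\log(MU)$. The same proofs bound the memory of a server that absorbs the clients one at a time.

These are worst-case statements about the factors. We do not claim that training a particular deep network produces the hard inputs.

**Effect of Data Heterogeneity.** The cost grows at most linearly in $\chi$ and saturates by $\chi\approx k$. In the most heterogeneous of our instances, each $B_i$ equals $(e_a-e_{a'})(e_a-e_{a'})^\top$ up to the signs of coordinates. This is the form taken by the output factor of a softmax layer when a client's predictions are supported on two classes.

## 4 Matching Protocols

**Theorem 3.** *Let $0<\mu\le1$, $0<\epsilon\le1$, $\chi\ge1$ and $L=\ln(MqU/\mu)$. There is an additive protocol of cost $O(q^2\Phi L^5)$ with ratio $1+\epsilon$ on the $\chi$-heterogeneous inputs. The success probability $2/3$ can be replaced by any constant below one.*

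Each term of $\Phi$ has its own protocol.

| Term | What is summed | Time |
|---|---|---|
| $M$ | One slot per client | Polynomial |
| $\chi/\epsilon$ | Slots for a random sample of clients | Polynomial |
| $k/\epsilon$ | Randomly signed products of inputs and gradients | Exponential |
| $k^2$ | The full $d\times d$ matrices $F_i$ | Polynomial |

**Communication Efficiency.** Take a square layer, a small constant $\epsilon$, at least $\sqrt d$ clients and no heterogeneity bound. The optimal cost is then $\tilde\Theta(d^{3/2})$. This lies strictly between the $\tilde O(d)$ bits of unprotected K-FAC and the $\tilde O(d^2)$ bits of a full Fisher matrix.

**Computation Efficiency.** The third protocol follows the framework of Kapralov et al. (2014). It uses exponentially many public random bits and an exhaustive decoder. Its purpose is to show that Theorem 1 cannot be improved beyond logarithmic factors.

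## 5 What the Aggregate Reveals

Cryptography other than summation might shorten the messages. The next result applies to every one-shot protocol, whether additive or not.

**Theorem 4.** *Let $M-1\le\lfloor k/2\rfloor^2$, $U\ge40q^2$, $\mu,\epsilon\in[0,1]$ and $r=\lfloor q/2\rfloor$. There are public matrices $Y_1,\dots,Y_{M-1}$ with the following property. Let client $i<M$ hold $X_i^\top=[-S_i\ \ I]$, $Y_i$ and $W_i=0$, padded with zeros, where $S_i\in\{\pm1\}^{r\times r}$ is arbitrary.*

*Consider any one-shot protocol that achieves $G(\hat W)\le(1+\epsilon)G^*$ with probability at least $1-\delta$ on every input. By rerunning their own computations at most $d/4$ times, the server and client $M$ can guess the entries of all the $S_i$ with an expected fraction of errors at most*
$$\delta+24\epsilon\lceil3M/k\rceil+1/400 .$$

**Takeaways.** The matrix $S_i$ determines $A_i$. For small $\epsilon$ and $\delta$, the attack works for up to order $\min\{k/\epsilon,k^2\}$ clients.

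For positive damping, this range is tight up to logarithmic factors. Under ideal secure summation with cost $\ell$, the coalition guesses uniformly random signs with expected accuracy at most $\frac12+\sqrt{\ell/((M-1)r^2)}$, by Fact 1 below. For the protocols of Theorem 3, this tends to $1/2$ once $M\gg L^5\min\{k/\epsilon,k^2\}$.

**Two-layer Over-parameterized Networks.** We now turn to the model analyzed by Jhunjhunwala et al., and work in exact real arithmetic. Let
$$f(W,x)=\frac1{\sqrt m}\sum_{v=1}^ma_v\max\{w_v^\top x,0\},\qquad g(W,x)=\frac1{\sqrt m}\big(a_v\mathbb 1\{w_v^\top x\ge0\}\big)_{v\le m},$$
where the $w_v$ are the columns of $W$ and the $a_v$ are fixed random signs. The common initialization $W_0$ has independent $\mathcal N(0,\sigma_0^2)$ entries, with $0<\sigma_0\le1$.

Client $i$ has $n$ unit-norm inputs $x_{ij}$ with labels $y_{ij}\in[-1,1]$. It obtains $W_i$ from any number of gradient steps of size $\eta$ on its squared loss. Its factors are
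$$A_i=\frac1n\sum_jx_{ij}x_{ij}^\top,\qquad B_i=\frac1n\sum_jg(W_i,x_{ij})g(W_i,x_{ij})^\top .$$

**Theorem 5.** *Fix a dataset in which no two inputs are parallel and the $A_i$ are distinct. Fix $\sigma_0$, a sufficiently small $\eta>0$ and $\delta\in(0,1)$. There is a constant $C$, independent of the width and the number of steps, such that the following holds with probability at least $1-\delta$ when $m\ge C$.*

*From $W_0$, $\sum_iF_i$ and $\sum_iF_iW_i$ alone, one eigendecomposition and elementary matrix operations recover, up to relabeling of the clients, every $A_i$, every $B_i$, and models $\hat W_i$ with*
$$\|\hat W_i-W_i\|\le Cm^{-1/4}.$$

**Takeaways.** Since $f$ is $1$-Lipschitz in $W$ on unit inputs, $\hat W_i$ reproduces the predictions of client $i$ uniformly. Thus, at large width, securely summing the terms $F_iW_i$ does not hide the local models, even if the $F_i$ are securely summed as well.

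No exact one-shot protocol escapes this when one additional client colludes. If that client submits $(I,I,V)$ and $\mu=0$, the output is $(F+I)^{-1}(V+\sum_iF_iW_i)$, with the sums taken over the other clients. Evaluating this affine map at $d+1$ points reveals both sums.

Theorem 5 requires a width that is large relative to the sample size. It does not address the MNIST inversion experiment of Jhunjhunwala et al.

## 6 Conclusion

We determined, up to logarithmic factors, the worst-case cost of damped K-FAC merging with one secure sum, and identified two settings in which aggregation fails to hide the clients. It remains open whether the $k/\epsilon$ term can be attained in polynomial time, and how the cost decreases with a few additional rounds.

## Appendix A: Additional Related Work

**Cost of Secure Aggregation.** The closest result in spirit is due to Chen et al. (2023). They show that secure estimation of a sparse histogram multiplies the per-client cost by the number of clients. Their server must output the aggregate itself. Ours outputs only $d$ numbers and is never asked for $F$.

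**Sketching for Least Squares.** Lower bounds quadratic in the dimension are known for unstructured regression (Clarkson and Woodruff, 2009; Vempala et al., 2020). Our instance without overlap is in spirit a direct sum of such problems. The overlapping construction supplies the dependence on $\epsilon$ and $\chi$ and the range $M>k$. Diao et al. (2019) study running time when the design is a single Kronecker product.

Kapralov et al. (2014) recover a leverage-score sample from a linear sketch when the rows come from a small dictionary. They use a chain of preconditioners due to Miller and Peng (see Li et al., 2013). We adopt both ideas. Our dictionary has size $e^{\tilde O(q)}$, so we need a decoder whose sketch size is linear in the logarithm of that number. Lemma 5 provides one.

**Reconstruction.** It is well known that colluding parties in a non-interactive protocol can re-evaluate it on inputs of their choice (Halevi et al., 2011; Beimel et al., 2014). Decoding private bits from approximate answers goes back to Dinur and Nissim (2003). Theorem 4 quantifies what these principles give for K-FAC. Theorem 5 uses Jennrich's simultaneous diagonalization (see Leurgans et al., 1993).

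## Appendix B: Proofs

### B.1 Basic Results

**Fact 1 (Massart's lemma).** If $S$ is a uniform sign vector and $\mathcal Z$ is a set of at most $2^\ell$ vectors of squared norm at most $v$, then $\mathbb E\max_{z\in\mathcal Z}\langle z,S\rangle\le\sqrt{2v\ell}$.

**Fact 2 (Vershynin, 2018, Theorem 4.4.5).** There is an absolute integer $C_0\ge1$ such that a uniform $r\times r$ sign matrix has operator norm at most $C_0\sqrt r$ with probability at least $1-2e^{-r}$.

**Fact 3 (Matrix Bernstein; Tropp, 2012).** Let $Z_j$ be independent, centered, symmetric $d\times d$ matrices with $\|Z_j\|_{\rm op}\le R$ and $\|\sum_j\mathbb EZ_j^2\|_{\rm op}\le v$. Then
$$\Pr\Big(\Big\|\sum_jZ_j\Big\|_{\rm op}\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

### B.2 The Hard Instance and Key Lemmas

Let $r=\lfloor q/2\rfloor$. Choose an integer $h\ge1$ and a power of two $g\ge1$ with $w:=hg\le k/2$. Choose an integer $1\le D\le hg^2$ and put $N=hD$. Note that $w\le r$ and $D\le r^2$.

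**Lemma 1.** *There are $Y_1,\dots,Y_N\in\{0,\pm1\}^{2w\times g}$ with the following properties, where $C_i$ is the upper right $w\times w$ block of $B_i=Y_iY_i^\top$.*

1. *$\langle C_i,C_{i'}\rangle=g\,\mathbb 1\{i=i'\}$.*
2. *$B_i\preceq2I$ and $\sum_iB_i\preceq2DI$.*
3. *For each $b\le w$, row $b$ of $Y_i$ and row $b$ of $C_i$ are unit vectors for exactly $D$ indices $i$. Both vanish for all other $i$.*

**Proof.** Form all Kronecker products of $\log_2g$ matrices chosen from
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
This gives $g^2$ signed permutation matrices $\Pi$ that are pairwise orthogonal in the Frobenius inner product. Select $D$ distinct pairs $(u,\Pi)$ with $u\in\mathbb Z_h$. For each selected pair and each $a\in\mathbb Z_h$, take
$$Y=\begin{pmatrix}e_a\otimes\Pi\\ e_{a+u}\otimes I_g\end{pmatrix},\qquad\text{so that}\qquad C=e_ae_{a+u}^\top\otimes\Pi .$$
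Parts 1 and 3 follow from these formulas. For one pair $(u,\Pi)$, the $w$ columns of the $h$ matrices $Y$ have disjoint supports and squared norm $2$. The corresponding $B_i$ therefore sum to at most $2I$, which gives part 2. ∎

**The Instance.** We use a $2r\times2w$ corner of the layer and pad all inputs with zeros. Setting the entries of an output outside this corner to zero cannot increase $G$, so we ignore them. Write $W=\binom PQ$ with $P,Q\in\mathbb R^{r\times2w}$. Fix integers $\gamma,\Lambda\ge1$ and $\beta\ge0$.

- *Data client* $i\le N$ has a sign matrix $S_i\in\{\pm1\}^{r\times r}$. It holds $X_i^\top=[-S_i\ \ \gamma I]$, the matrix $Y_i$ from Lemma 1, and $W_i=0$.
- A *probe client* holds $X=\mathrm{diag}(\Lambda I_r,\beta I_r)$, $Y=I_{2w}$ and the model $\binom V0$. Here $V=e_je_b^\top$, with $j\le r$ and $b\le w$, is one of $rw$ *queries*.

Use $t$ copies of each data client and $tn_0$ identical probes. All remaining clients have zero inputs. Then $J=G/t$ equals
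$$J(W)=\sum_i\|(\gamma Q-S_iP)Y_i\|^2+\lambda\|P-V\|^2+\nu\|Q\|^2+\mu'\|P-\theta V\|^2,$$
where $\lambda=n_0\Lambda^2$, $\mu'=\mu/t$, $\nu=n_0\beta^2+\mu'$ and $\theta=tn_0/M\in[0,1]$.

Let $J^*=\min J$. Define the *target*
$$T_V=\sum_iS_ie_je_b^\top C_i,$$
which consists of the last $w$ columns of $\sum_iS_iVB_i$. Define the *read-out* $R(W)$ as the last $w$ columns of $\gamma Q\sum_iB_i+(\nu/\gamma)Q$. Computing $R(W)$ requires no knowledge of the $S_i$.

**Lemma 2.** *If $\|S_i\|_{\rm op}\le s$ for all $i$, then for every $W$,*
$$\|R(W)-T_V\|^2\le\Big(4D+\frac{2\nu}{\gamma^2}\Big)\big(J(W)-J^*\big)+\frac{8D^2s^2}{\lambda}J(W).$$
*Moreover, $J^*\le rD+\mu'$. If $D=1$ and $\beta=0$, then $J^*\le\mu'(1+r/\gamma^2)$. These statements also hold when only a subset of the data clients is used.*

**Proof.** We have $\nabla_QJ=2\gamma E$, where
$$E=\gamma Q\sum_iB_i+\frac\nu\gamma Q-\sum_iS_iPB_i .$$
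By Lemma 1, the Hessian of $J$ in $Q$ is at most $2(2D\gamma^2+\nu)I$. A gradient step in $Q$ therefore lowers $J$ by at least $\gamma^2\|E\|^2/(2D\gamma^2+\nu)$. Hence
$$\|E\|^2\le(2D+\nu/\gamma^2)(J(W)-J^*).$$

Next, for any matrices $Z$ and $\Delta$, Cauchy–Schwarz and Lemma 1 give
$$\Big\langle Z,\sum_iS_i\Delta B_i\Big\rangle=\sum_i\langle ZY_i,S_i\Delta Y_i\rangle\le2Ds\|Z\|\|\Delta\| .$$
Taking $\Delta=P-V$ and using $\|P-V\|^2\le J(W)/\lambda$, we obtain
$$\Big\|\sum_iS_i(P-V)B_i\Big\|^2\le4D^2s^2J(W)/\lambda .$$
The matrix $R(W)-T_V$ consists of the last $w$ columns of $E+\sum_iS_i(P-V)B_i$. This proves the first claim.

The choice $P=V$, $Q=0$ gives $J^*\le rD+\mu'$, by part 3 of Lemma 1. If $D=1$, at most one $Y_i$ has a nonzero row $b$. Take $P=V$ and $Q=S_iV/\gamma$ for this $i$, or $Q=0$ if there is none. The first sum in $J$ then vanishes, which gives the last claim. ∎

**Lemma 3.** *Let $r\ge200$ and let $S_1,\dots,S_N$ be independent uniform sign matrices. Suppose that estimates $R_V$ for all queries are computed from one $\ell$-bit summary of the $S_i$. The summary and the estimates may use common randomness independent of the $S_i$. If*
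$$\Pr\big(\|R_V-T_V\|^2\le rD/400\big)\ge0.65\quad\text{for every }V,$$
*then $\ell\ge Nr^2/200$.*

**Proof.** Put $\sigma=\sqrt{rD}$. The $r$ rows of $T_V$ are independent, and each is a sum of $D$ unit vectors with independent random signs. The squared norm of a row thus has mean $D$ and variance at most $2D^2$. Consequently,
$$\mathbb E\big|\|T_V\|-\sigma\big|\le\frac{\mathbb E\big|\|T_V\|^2-\sigma^2\big|}\sigma\le\sigma\sqrt{2/r}\le\frac\sigma{10}.$$

Let $Z_V=R_V/\|R_V\|$, with $Z_V=0$ if $R_V=0$. If $\|R_V-T_V\|\le\sigma/20$, then $\langle Z_V,T_V\rangle\ge\|T_V\|-\sigma/10$. In every case, $\langle Z_V,T_V\rangle\ge-\|T_V\|$. Therefore
$$\mathbb E\langle Z_V,T_V\rangle\ge(0.65-0.35)\sigma-\frac\sigma{10}-\frac\sigma{10}=\frac\sigma{10}. \tag{2}$$

For $l,j\le r$, let $Z^{lj}$ be the $w\times w$ matrix whose row $b$ is row $l$ of $Z_{e_je_b^\top}$. Then
$$\sum_V\langle Z_V,T_V\rangle=\sum_{i,l,j}(S_i)_{lj}\,\langle Z^{lj},C_i\rangle .$$
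By part 1 of Lemma 1 and Bessel's inequality, the squares of the coefficients $\langle Z^{lj},C_i\rangle$ sum to at most $g\sum_V\|Z_V\|^2\le grw$.

Once the common randomness is fixed, the family $(Z_V)$ takes at most $2^\ell$ values. Fact 1 and (2) now give
$$rw\sqrt{rD}/10\le\sqrt{2grw\,\ell}.$$
This rearranges to $\ell\ge r^2wD/(200g)=Nr^2/200$. ∎

For an additive protocol, the summary is the sum of the messages of all non-probe clients. It does not depend on $V$. From this sum and the random strings, one can simulate the probes and the server for every $V$, and set $R_V=R(\hat W)$.

### B.3 Proof of Theorem 1

Let $w$ be the largest power of two that is at most $k/2$. Let $h$ be the largest power of two that is at most $\min\{w,\chi/16,M/2\}$, and let $g=w/h$. Set
$$D=\Big\lfloor\min\Big\{\frac M{2h},\frac{w^2}h,\frac{\epsilon_0}\epsilon\Big\}\Big\rfloor,\qquad t=\Big\lfloor\frac M{2hD}\Big\rfloor .$$
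Both are at least one. Take $n_0=D$, $\gamma=\beta=1$ and $\Lambda=160r^2\le U$. The instance uses $tD(h+1)\le M$ nonzero clients. Every sign matrix has operator norm at most $s=r$.

*Heterogeneity.* Let $F_0$ be the K-FAC matrix of a probe. For a data client,
$$\langle W,F_iW\rangle\le4\big(\|Q\|^2+r^2\|P\|^2\big)\le4\langle W,F_0W\rangle .$$
Also $F\succeq tDF_0\succeq\frac M{4h}F_0$. Every client therefore satisfies $F_i\preceq16hF/M\preceq\chi F/M$.

*Accuracy.* Lemma 2 gives $J^*\le2rD$. With probability at least $2/3$, we thus have $J(\hat W)-J^*\le2\epsilon rD$ and $J(\hat W)\le4rD$. On this event, Lemma 2 with $\nu\le2D$ and $\lambda=D\Lambda^2$ yields
$$\|R(\hat W)-T_V\|^2\le rD\Big(16\epsilon D+\frac{32Dr^2}{\Lambda^2}\Big)\le\frac{rD}{400}.$$
The last step uses $\epsilon D\le\epsilon_0$ and $D\le r^2$. Lemma 3 now gives $\ell\ge hDr^2/200$.

*Size of the bound.* We have
$$hD\ge\tfrac12\min\{M/2,\ w^2,\ \epsilon_0h/\epsilon\},\qquad w>k/4,\qquad h>\tfrac12\min\{k/4,\chi/16,M/2\}.$$
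Since $\epsilon_0/\epsilon\ge1$, it follows that $hD=\Omega(\Phi)$. ∎

### B.4 Proof of Theorem 2

For the claim about averaging, let $W^*$ minimize $G$. Then
$$G(\bar W)-G^*=\langle\bar W-W^*,(F+\mu I)(\bar W-W^*)\rangle\le(\kappa+1)\mu\|\bar W-W^*\|^2\le(\kappa+1)G^* .$$

For the lower bounds, set $C=5C_0^2$ and take
$$g=D=t=n_0=1,\qquad h=\min\{\lfloor k/2\rfloor,M-1\},\qquad\beta=0,\qquad\gamma=\lceil\sqrt r\rceil,\qquad s=\Lambda=C_0\gamma .$$
Here $r\le\gamma^2\le q\le3r$. By Fact 2, all the $S_i$ have operator norm at most $s$, except with probability $2re^{-r}<0.01$. On this event,
$$\langle W,FW\rangle\le4\gamma^2\|Q\|^2+5s^2\|P\|^2\le Cq\|W\|^2,$$
so the input belongs to the class in part 1.

Lemma 2 gives $J^*\le2\mu$, and $\nu=\mu\le3\gamma^2$. A successful output in part 1 therefore satisfies
$$\|R(\hat W)-T_V\|^2\le18J(\hat W)\le36c\kappa\mu\le108cCr .$$
This is at most $r/400$ for a sufficiently small absolute constant $c$. In part 2, we have $J^*=0$, so a successful output satisfies $R(\hat W)=T_V$.

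In both cases the required accuracy holds with probability at least $2/3-0.01>0.65$. Lemma 3 gives $\ell\ge hr^2/200=\Omega(q^2\min\{M,k\})$. ∎

### B.5 Proof of Theorem 3

We identify weight matrices with vectors in $\mathbb R^d$. Integer messages are added modulo a number large enough to prevent overflow, which costs $O(L)$ bits per coordinate. Every protocol also sums the $W_i$, so the server knows the damping term of (1).

The first lemma is the standard sampling argument for least squares (compare Sarlós, 2006).

**Lemma 4.** *Let $G(W)=\sum_j\|\Psi_jW-z_j\|^2+\mu\|W-\bar W\|^2$ with $\mu>0$, and let $H=\sum_j\Psi_j^\top\Psi_j+\mu I$. Keep each term $j$ independently with a positive probability*
$$\pi_j\ge\min\{1,\rho\|\Psi_jH^{-1/2}\|_{\rm op}^2\}$$
*and give it weight $1/\pi_j$. Keep the damping term. Let $\hat H$ and $\hat W$ be the matrix and the minimizer of the sampled objective.*

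*Then $\frac12H\preceq\hat H\preceq\frac32H$, except with probability $2de^{-\rho/10}$. Moreover, $G(\hat W)\le(1+\epsilon)G^*$, except with additional probability $4/(\epsilon\rho)$.*

**Proof.** Let $\delta_j$ indicate that term $j$ is kept. The matrices $(\delta_j/\pi_j-1)H^{-1/2}\Psi_j^\top\Psi_jH^{-1/2}$ satisfy Fact 3 with $R=v=1/\rho$. Taking $x=1/2$ proves the first claim.

Let $W^*$ minimize $G$, and put $\xi=\sum_j(\delta_j/\pi_j-1)\Psi_j^\top(\Psi_jW^*-z_j)$. The normal equations give $\hat W-W^*=-\hat H^{-1}\xi$. On the event of the first claim,
$$G(\hat W)-G^*=\|H^{1/2}\hat H^{-1}\xi\|^2\le4\|H^{-1/2}\xi\|^2 .$$
Independence gives $\mathbb E\|H^{-1/2}\xi\|^2\le G^*/\rho$. Markov's inequality completes the proof. ∎

**The Three Efficient Protocols.** Giving each client a slot for $(A_i,B_i,W_i)$ costs $O(Mq^2L)$. Summing $F_i$ and $F_iW_i$ costs $O(q^2k^2L)$. Both protocols determine the exact minimizer.

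For the term $\chi/\epsilon$, let $\rho$ be a large constant multiple of $L+1/\epsilon$. Use public randomness to select each client independently with probability $\min\{1,\rho\chi/M\}$. By Markov's inequality, $O(\rho\chi)$ slots hold all the selected clients, except with an arbitrarily small constant probability. Since $F_i\preceq\chi H/M$, Lemma 4 applies with one term per client. The cost is $O(q^2\chi L^2/\epsilon)$.

**Records.** It remains to attain the term $k/\epsilon$. Let $x$ and $y$ be nonzero columns of $X_i$ and $Y_i$, with indices $j$ and $j'$. Form the *record*
$$\omega=(i,j,j',x,y,z),\qquad z=x^\top W_iy,$$
and put $a_\omega=x\otimes y$.

Let $\mathcal R$ be the set of all the clients' records, so $|\mathcal R|\le MU^2$. The undamped part of $G$ is $\sum_{\omega\in\mathcal R}(a_\omega^\top W-z_\omega)^2$, and $F=\sum_{\omega\in\mathcal R}a_\omega a_\omega^\top$.

Let $\Omega$ be the set of records that can occur on some input. Although $a_\omega$ has $d$ coordinates, a record has a short description: $\ln|\Omega|=O(qL)$.

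**Lemma 5.** *Let $\rho\ge1$, $0<\delta<1$ and $\Gamma\ge2$, with $\ln(\Gamma/\delta)=O(L)$. There is an additive sketch of cost $O(\rho qdL^3)$ with the following property. Let $K\succ0$ be independent of the sketch's randomness, with $F\preceq K\preceq\Gamma I$.*

*Given $K$, the server recovers a sample of $\mathcal R$ that includes each record independently with a known probability $\pi_\omega\ge\min\{1,\rho\,a_\omega^\top K^{-1}a_\omega\}$. Recovery fails with probability at most $MU^2e^{-\rho}+\delta$.*

**Proof.** *The sketch.* Let $T=\lceil288\rho\ln(|\Omega|/\delta)\rceil$. For each $\omega\in\Omega$, draw a public uniform variable $u_\omega\in[0,1]$. Also draw public uniform signs $\sigma_{st}(\omega)$ for $0\le s\le\log_2\Gamma$ and $1\le t\le T$. All these variables are independent. Each client contributes its own records to the sums
$$\sum_{\omega\in\mathcal R:\ u_\omega\le2^{-s}}\sigma_{st}(\omega)\,a_\omega . \tag{3}$$
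There are $O(LT)$ such vectors, which gives the stated cost.

*The sample.* Put $\tau_\omega=a_\omega^\top K^{-1}a_\omega$. Since $a_\omega$ is a nonzero integer vector, $\tau_\omega\ge1/\Gamma$. Let $s(\omega)$ be the largest $s\ge0$ with $2^{-s}\ge\min\{1,\rho\tau_\omega\}$, and set $\pi_\omega=2^{-s(\omega)}$. Then $s(\omega)\le\log_2\Gamma$ and $\pi_\omega<2\rho\tau_\omega$. The sample to be recovered is $\{\omega\in\mathcal R:u_\omega\le\pi_\omega\}$.

The server processes the levels $s=0,1,\dots$ in order. Suppose the earlier levels were decoded correctly. Any record in (3) with $s(\omega)<s$ belongs to the sample and is already known. Subtracting these records leaves
$$\zeta_{st}=\sum_{\omega\in\mathcal R_s}\sigma_{st}(\omega)a_\omega,\qquad\mathcal R_s=\{\omega\in\mathcal R:\ s(\omega)\ge s,\ u_\omega\le2^{-s}\}.$$
A candidate $\omega\in\Omega$ with $s(\omega)=s$ belongs to the sample exactly when it belongs to $\mathcal R_s$.

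*Bounding the interference.* For $\omega\in\mathcal R$ with $s(\omega)=s$, put
$$v_\omega=\sum_{\omega'\in\mathcal R_s}(a_{\omega'}^\top K^{-1}a_\omega)^2 .$$
The same sum over all of $\mathcal R$ is at most $\tau_\omega$, because $F\preceq K$. If $s=0$, this gives $v_\omega\le2\rho\tau_\omega^2$.

If $s\ge1$, then $\mathbb Ev_\omega\le2^{-s}\tau_\omega\le2\rho\tau_\omega^2$. Every $\omega'$ with $s(\omega')\ge s$ satisfies $\tau_{\omega'}\le2^{-s}/\rho\le2\tau_\omega$. By Cauchy–Schwarz, each summand of $v_\omega$ is therefore at most $2\tau_\omega^2$. Thus $v_\omega/(2\tau_\omega^2)$ is a sum of independent $[0,1]$-valued variables with total mean at most $\rho$. By the Chernoff bound, it exceeds $3\rho$ with probability at most $e^{(e-1)\rho-3\rho}\le e^{-\rho}$.

From now on, fix values of the $u_\omega$ for which $v_\omega\le6\rho\tau_\omega^2$ for all $\omega\in\mathcal R$.

*The test.* For each candidate $\omega$ with $s(\omega)=s$, the server computes
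$$\frac1T\sum_{t=1}^T\sigma_{st}(\omega)\,\sin\Big(\frac{a_\omega^\top K^{-1}\zeta_{st}}{\tau_\omega\sqrt{6\rho}}\Big)$$
and accepts $\omega$ if this exceeds $1/(12\sqrt\rho)$.

If $\omega\notin\mathcal R_s$, the sign $\sigma_{st}(\omega)$ is independent of $\zeta_{st}$, so each term has mean zero.

If $\omega\in\mathcal R_s$, each term equals $\sin((6\rho)^{-1/2}+\xi)$, where $\xi$ is symmetric and $\mathbb E\xi^2\le v_\omega/(6\rho\tau_\omega^2)\le1$. Its mean is
$$\sin\big((6\rho)^{-1/2}\big)\,\mathbb E\cos\xi\ \ge\ \tfrac12\sin\big((6\rho)^{-1/2}\big)\ \ge\ \frac1{6\sqrt\rho}.$$

By Hoeffding's inequality, each test errs with probability at most $e^{-T/(288\rho)}\le\delta/|\Omega|$. These error events are defined through the true vectors $\zeta_{st}$, so a union bound applies. When none of them occurs, induction on $s$ shows that the server recovers the sample. ∎

**Constructing the Preconditioner.** We have $\|F\|_{\rm op}\le MdU^6$. Let $E=O(L)$ be the least integer with $\lambda_0:=2^E\mu\ge MdU^6$. Put $H_l=F+2^{-l}\lambda_0I$ and $\Gamma=12\lambda_0$. The clients send $E+1$ independent sketches from Lemma 5 in the same message.

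The server builds matrices $K_l$ satisfying
$$H_l\preceq K_l\preceq6H_l,$$
starting with $K_0=2\lambda_0I$. Given $K_l$, it decodes sketch $l$, whose randomness is independent of $K_l$. Lemma 4, with damping $2^{-l}\lambda_0$ and parameter $\rho/6$, gives a matrix $\hat H_l$ between $\frac12H_l$ and $\frac32H_l$. Since $H_{l+1}\preceq H_l\preceq2H_{l+1}$, the choice $K_{l+1}=2\hat H_l$ preserves the invariant.

At stage $E$, the damping equals $\mu$. The server outputs the minimizer of the sampled objective, which has ratio $1+\epsilon$ by Lemma 4.

Use $\rho=C'L$ for $l<E$, $\rho=C'(L+1/\epsilon)$ for $l=E$, and $\delta=e^{-C'L}$. A large constant $C'$ makes the total failure probability smaller than any prescribed constant. The cost is
$$O\big(qdL^5+qdL^3/\epsilon\big)=O(q^2kL^5/\epsilon).$$
Choosing the cheapest of the four protocols proves the theorem. ∎

### B.6 Proof of Theorem 4

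Take $g=1$, $h=w=\lfloor k/2\rfloor$ and $D=\lceil(M-1)/w\rceil$. Then $D\le w\le r$ and $D\le\lceil3M/k\rceil$. Use $N'=M-1$ of the data clients, and let client $M$ be the only probe. Set $t=n_0=\gamma=1$, $\beta=0$, $s=r$ and $\Lambda=160r^2$.

Since $g=1$, each $C_i$ equals $e_ae_{a'}^\top$ for its own pair $(a,a')$. For the query $V=e_je_a^\top$, column $a'$ of $T_V$ is therefore $S_ie_j$.

The coalition keeps the honest messages. For each of the at most $r\min\{N',w\}\le d/4$ relevant queries, it recomputes the message of client $M$ and the server's output. It guesses $S_ie_j$ by taking the signs of column $a'$ of $R(\hat W)$.

Each rerun has the distribution of a valid execution, so it fails with probability at most $\delta$. Each entry is read from exactly one rerun. Failed reruns thus contribute an expected error fraction of at most $\delta$.

In a successful rerun, Lemma 2 and $J^*\le2rD$ give
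$$\|R(\hat W)-T_V\|^2\le12\epsilon rD^2+\frac{32r^3D^3}{\Lambda^2}\le rD\Big(12\epsilon D+\frac1{800}\Big).$$
Every wrong sign contributes at least one to the left side. Since $D\min\{N',w\}\le2N'$, the successful reruns produce at most $N'r^2(24\epsilon D+1/400)$ errors among the $N'r^2$ entries. ∎

### B.7 Proof of Theorem 5

Constants in this proof may depend on the data, $\eta$, $\sigma_0$ and $\delta$. They do not depend on $m$ or on the number of steps.

We use the following known result (Du et al., 2019, Theorems 3.1 and 4.1; Arora et al., 2019, Theorem 3.1). For non-parallel unit inputs, sufficiently small $\eta$ and sufficiently large $m$, there are constants $C$ and $\varrho<1$ such that, with probability at least $1-\delta/3$, the local residuals $e_{ij}(t)=y_{ij}-f(W_i^{(t)},x_{ij})$ satisfy
$$|e_{ij}(t)|\le C\varrho^t\qquad\text{for all }i,j,t .$$

*The activation vectors are linearly independent.* A local step has the form
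$$W_i^{(t+1)}-W_i^{(t)}=\frac\eta n\sum_je_{ij}(t)\,x_{ij}\,g(W_i^{(t)},x_{ij})^\top . \tag{4}$$
Each neuron therefore moves by $O(m^{-1/2})$ in total. It can change its activation on a training input only if its initial pre-activation on that input is $O(m^{-1/2})$ in absolute value. The expected number of such neurons is $O(\sqrt m)$. By Markov's inequality, outside a further event of probability $\delta/3$,
$$\|g(W_i^{(t)},x_{ij})-g(W_0,x_{ij})\|=O(m^{-1/4})\qquad\text{for all }i,j,t. \tag{5}$$

The $Mn$ functions $u\mapsto\mathbb 1\{u^\top x_{ij}\ge0\}$ are linearly independent in Gaussian $L^2$. Indeed, no two inputs are parallel, so at a generic point of the hyperplane $x_{ij}^\perp$ only one of these functions jumps. By the law of large numbers, the Gram matrix of the vectors $g(W_0,x_{ij})$ converges to a positive definite matrix. Together with (5), this shows that the $Mn$ vectors $g(W_i,x_{ij})$ are linearly independent for large $m$, outside a further event of probability $\delta/3$.

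*Separating the clients.* We can now write $B_i=Y_iY_i^\top$, where $Y=[Y_1\ \cdots\ Y_M]$ has full column rank. For any matrix $Z$, the contraction
$$\mathcal B(Z)=\sum_i\langle A_i,Z\rangle B_i$$
is a linear combination of the $m\times m$ blocks of $F$, so the server can compute it. Since $\operatorname{tr}A_i=1$, we have $\mathcal B(I)=YY^\top$. Hence
$$\mathcal B(Z)\,\mathcal B(I)^+=Y\,\mathrm{diag}\big(\langle A_1,Z\rangle I_n,\dots,\langle A_M,Z\rangle I_n\big)\,Y^+,$$
where $^+$ denotes the pseudoinverse.

Choose $Z$ with independent Gaussian entries. The $A_i$ are distinct and nonzero, so the numbers $\langle A_i,Z\rangle$ are almost surely distinct and nonzero. The spectral projector $\Pi_i$ for the eigenvalue $\langle A_i,Z\rangle$ satisfies $\Pi_iY_{i'}=\mathbb 1\{i=i'\}Y_i$. The server obtains
$$B_i=\Pi_i\mathcal B(I),\qquad F_i=(I\otimes\Pi_i)F,\qquad F_iW_i=(I\otimes\Pi_i)\sum_{i'}F_{i'}W_{i'} .$$
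Since $B_i\ne0$, these also determine $A_i$.

*Recovering the local models.* Set
$$\hat W_i=W_0+F_i^+(F_iW_i-F_iW_0).$$
Then $\|\hat W_i-W_i\|$ is the distance from $W_i-W_0$ to the range of $F_i$. This range contains every matrix $x_{ij}\,g(W_i,x_{ij})^\top$.

Sum (4) over the local steps, and replace each $g(W_i^{(t)},x_{ij})$ by $g(W_i,x_{ij})$. The result lies in the range of $F_i$. By (5) and the geometric decay of the residuals, it differs from $W_i-W_0$ by $O(m^{-1/4})$. ∎
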